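# Loss of Universality under Search Space Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search space warping shortens the length scale of a Gaussian process near a desired level of the target function. This paper asks which functions the warped process can still approximate. We work on compact convex domains of dimension at least two, with fixed hyper-parameters. For a class of tame warps that includes all real-analytic ones, the answer is topological: the warped squared exponential kernel is universal exactly when no regular contour of the length scale encloses another at the same height. Warping towards a closed level surface creates such contours. We then show that the target itself is typically lost. For almost every squared exponential sample path with a closed regular level surface, the warped model cannot approximate the target uniformly as the warp approaches its ideal value. One extra factor in the kernel restores universality for every continuous warp.

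**Keywords:** Level set estimation · Non-stationary Gaussian processes · Universal kernels · Heat equation

## 1 Introduction

An engineer searching for all designs that meet a specification needs a model that is accurate near the boundary of the acceptable region. Senadeera et al. [15] proposed to obtain such a model by warping. An ordinary Gaussian process (GP) estimates the distance of the response from the desired level. A second GP, whose length scale is short wherever that distance is small, then chooses the next experiment.

The ordinary squared exponential kernel is universal: its reproducing kernel Hilbert space (RKHS) approximates every continuous function, whatever the length scale. One would expect a varying length scale to preserve this property. We show that it need not, and that the pattern requested by level set estimation, a valley of short length scales along a closed surface, destroys it.

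We give three results in dimension $d\ge2$, with the hyper-parameters held fixed. The first is an exact criterion for universality when the warp is tame. The second shows that a closed valley destroys universality for any continuous warp, in a way that survives perturbation. The third concerns the feedback particular to [15], where the warp is computed from the target. A typical smooth target with a closed regular level surface cannot be uniformly approximated by the model it selects.

### 1.1 Related Work

The kernel used in [15] is due to Gibbs [9] and Paciorek and Schervish [14]. Dunlop et al. [6] proved that it is strictly positive definite, so it interpolates any finite data set. Osborne and Teckentrup [13] identified the RKHS of two other non-stationary constructions and left this one open.

Universality of stationary kernels is well understood [12]. Karvonen and Oates [11] regard it as a property shared by all kernels in everyday use. It is preserved by a continuous injective change of input coordinates, such as that of Snoek et al. [16].

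Our approach uses the heat equation. The Runge theorems of Jones [10], Diaz [5] and Enciso et al. [7] approximate local solutions by global ones when the time slices of the set have no holes. We borrow their duality argument. Our problem differs in that the functions to be approximated are arbitrary, and holes turn out to be harmless unless they are nested. We also use the observability inequality of Fursikov and Imanuvilov [8] and the logarithmic convexity method of Agmon and Nirenberg [1].

Universality is dual to identifiability of a Gaussian mixture whose covariance depends on its mean. Uniqueness for continuous Gaussian mixtures was studied by Bruni and Koch [4]. Theorem 1 shows that compact support and a smooth covariance map do not by themselves give uniqueness. Finally, the factor in our repair comes from variably scaled kernels [3], which were compared with the Gibbs kernel in [2].

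### 1.2 Problem Definition

Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex with non-empty interior. Fix $l_0,l_1\in(0,\infty)^d$ and put $\ell_i(t)=l_{0,i}t+l_{1,i}$. A *warp* is a continuous function $w:X\to[0,\infty)$. With unit signal variance, the kernel of [15] is

$$k_w(x,y)=\prod_{i=1}^d\left(\frac{2\ell_i(s)\ell_i(t)}{\ell_i(s)^2+\ell_i(t)^2}\right)^{1/2}\exp\left(-\frac{2(x_i-y_i)^2}{\ell_i(s)^2+\ell_i(t)^2}\right),\qquad s=w(x),\ t=w(y).\tag{1}$$

Its RKHS is denoted by $H_w$. Every posterior mean of the warped GP belongs to $H_w$. The kernel is *universal* if $H_w$ is dense in $C(X)$. We ask which warps are universal, and whether a target lies in the closure of the space defined by its own warp.

### 1.3 Background

**Search Space Warping.** Let $f$ be the target and $h$ the desired level. Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation of the original GP after $n$ observations. That GP has a fixed squared exponential kernel, with RKHS $H^o$. For a fixed $\epsilon>0$ and an exploration weight $\beta_n$, the warp of [15] is

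$$w_n=\log\left(1+\Big(\frac{|\mu_n-h|+\epsilon}{\sqrt{\beta_n}\,\sigma_n+\epsilon}\Big)^2\right).\tag{2}$$

If $\mu_n\to f$ and $\sqrt{\beta_n}\sigma_n\to0$ uniformly, then $w_n$ converges uniformly to the *ideal warp*

$$w_f=\psi(|f-h|),\qquad \psi(r)=\log\big(1+(1+r/\epsilon)^2\big).\tag{3}$$

**Observability.** Throughout, smooth means $C^\infty$. Besides classical parabolic regularity and the maximum principle, we use the following theorem [8, Ch. I]. Let $\Omega$ be a bounded connected smooth domain and $\omega\subset\Omega$ a non-empty open set. Consider a linear, uniformly parabolic, second-order equation with smooth coefficients on $\overline\Omega\times[a,b]$. There is a constant $C$ such that every solution with $L^2$ initial data and zero lateral boundary values satisfies

$$\|v(\cdot,b)\|_{L^2(\Omega)}\le C\|v\|_{L^2(\omega\times(a,b))}.\tag{4}$$

## 2 Problem Setup and Main Results

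### 2.1 Warping as Heat Flow

Let $G(\cdot\,;S)$ be the centred normal density with covariance $S$, and set

$$S(t)=\operatorname{diag}\big(\ell_i(t)^2/4\big),\qquad c(t)=\prod_i\big(\pi\ell_i(t)^2\big)^{1/4}.$$

As in [14], the map $x\mapsto c(w(x))\,G(\cdot-x;S(w(x)))\in L^2(\mathbb R^d)$ is a feature map for (1). Let $\mathcal U$ consist of the functions $u(\cdot,t)=\varphi*G(\cdot\,;S(t))$ with $\varphi\in L^2(\mathbb R^d)$. Then

$$H_w=\{x\mapsto c(w(x))\,u(x,w(x)):u\in\mathcal U\}.\tag{5}$$

Each $u\in\mathcal U$ solves

$$\partial_tu=L_tu,\qquad L_t=\sum_i a_i(t)\partial_i^2,\qquad a_i(t)=l_{0,i}\ell_i(t)/4.\tag{6}$$

Thus the warp acts as time, and the model consists of heat flows evaluated on the graph of $w$.

### 2.2 Contours of the Warp

The *contour* at height $t$ is $\Gamma_t=\{x\in X:w(x)=t\}$. Its *exterior* is the unbounded component of $\mathbb R^d\setminus\Gamma_t$. The complement of the exterior is the *hull* $F_t$, a compact subset of $X$. We call $\Gamma_t$ *nested* if one of its points lies in the interior of $F_t$. For a regular contour, this means that one closed sheet encloses another.

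A warp is *tame* if it extends to an open convex neighbourhood of $X$ so that:

- $w+K|x|^2$ is convex for some $K>0$;
- there is a finite set $E$ such that $w$ is smooth with non-zero gradient near every $x\in X$ with $w(x)\notin E$.

Warps that are real-analytic near $X$ are tame, because they have finitely many critical values on $X$ [17]. The ideal warp of an analytic target is also tame, since $w_f=\max\{\psi(f-h),\psi(h-f)\}$ and its kink occurs at a single height.

### 2.3 Theoretical Results

Theorem 1 classifies the tame warps. Theorem 2 gives an obstruction that needs only continuity, and Theorem 3 applies this obstruction to a warp computed from the target.

**Theorem 1.** *For a tame warp $w$, the following are equivalent:*

1. *$k_w$ is universal.*
2. *$H_w$ is dense in $L^1(X)$.*
3. *No contour $\Gamma_t$ with $t\notin E$ is nested.*

*If these conditions fail, there are an open ball $Z\subset X$ and a constant $C$ such that*

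$$\sup_Z|g|\le C\int_{X\setminus Z}|g|\,dx\qquad\text{for all }g\in H_w.\tag{7}$$

*Proof.* See Sects. A.2 and A.3.

By (7), no non-zero function supported in $Z$ can be approximated. The covariance operator on $L^2(X)$ then has an infinite-dimensional null space, although every Gram matrix at distinct points is invertible.

Say that $w$ has a *moat* if there are a connected smooth domain $U$ and an open set $D$, with $\overline U\subset D$ and $\overline D\subset X$, such that

$$\max_{\partial U}w<\min\Big\{\max_{\overline U}w,\ \min_{\partial D}w\Big\}.\tag{8}$$

**Theorem 2.** *If a warp $w$ has a moat, there are an open ball $Z\subset X$ and constants $C,\delta>0$ such that*

$$\sup_Z|g|\le C\sup_{X\setminus Z}|g|$$

*for every warp $w'$ with $\|w'-w\|_\infty<\delta$ and every $g\in H_{w'}$. In particular, none of these warps is universal. Warps with a moat form an open dense set in the uniform norm.*

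*Proof.* See Sect. A.4.

A non-universal model could still approximate the one function of interest, particularly when it is built from that function. To examine this, define

$$e(f)=\inf\big\{\|w-w_f\|_\infty+\|g-f\|_\infty:\ w\text{ a warp},\ g\in H_w\big\}.$$

Let $\mathcal F$ be the set of smooth $f$ for which $\{f=h\}$ has a connected component that lies in the interior of $X$ and contains no critical point. This condition is open in the $C^1$ topology. It has positive probability under the squared exponential prior, since $H^o$ is dense in $C^1(X)$.

**Theorem 3.** *(a) Let $f$ be a centred GP with smooth sample paths and a universal covariance, such as the squared exponential. Almost surely, $f\in\mathcal F$ implies $e(f)>0$.*

*(b) The functions with $e(f)>0$ form an open dense subset of $\mathcal F\cap H^o$ in the norm of $H^o$.*

*Proof.* See Sect. A.5.

For such a target, and for any data, the warped posterior mean $\mu_n^w$ satisfies

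$$\|\mu_n^w-f\|_\infty\ \ge\ e(f)-\|w_n-w_f\|_\infty.\tag{9}$$

Hence, if the original GP learns the target with a vanishing confidence band, the warped GP does not learn it uniformly. Its standard deviation $\sigma_n^w$ need not reveal the error.

**Corollary 1.** *Let $f\in H^o$ have $e(f)>0$, and observe it with independent Gaussian noise of known positive variance. Use a deterministic design such that, for some $\kappa>0$ and all large $n$, every ball of radius $n^{-1/(2d)}$ centred in $X$ contains at least $\kappa\sqrt n$ of the first $n$ points. If $\beta_n$ grows at most polylogarithmically, then almost surely*

$$\|\mu_n-f\|_\infty\to0,\qquad \sqrt{\beta_n}\,\|\sigma_n^w\|_\infty\to0,\qquad \liminf_n\|\mu_n^w-f\|_\infty\ge e(f).$$

*Proof.* See Sect. A.6.

### 2.4 Restoring Universality

**Proposition 1.** *For every warp $w$ and every $\gamma>0$, the kernel $k_w(x,y)\exp(-\gamma(w(x)-w(y))^2)$ is universal.*

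*Proof.* Its RKHS contains $g\cdot(\phi\circ w)$ whenever $g\in H_w$ and $\phi$ belongs to the corresponding one-dimensional Gaussian RKHS. Let a finite signed measure $\nu$ annihilate these products, and put $m=c(w)\nu$. The Gaussian kernel is universal, so $\phi$ may be any continuous function. Taking the Fourier transform of the feature map gives

$$\int\phi(w(y))\exp\big(-i\xi\cdot y-\tfrac12\xi^TS(w(y))\xi\big)\,dm(y)=0\qquad(\xi\in\mathbb R^d).\tag{10}$$

The choice $\phi(t)=\exp(\frac12\xi^TS(t)\xi)$ gives $\hat m(\xi)=0$. Thus $\nu=0$, and the Hahn–Banach theorem gives density. ∎

## 3 Examples

The following examples are direct applications of Theorem 1.

**A Radial Ripple.** Let $w(x)=1+\cos|x|$ on the ball of radius $R$ about the origin. For $R\le\pi$ each non-empty regular contour is one sphere. For $R>\pi$ some contain two concentric spheres. The kernel is therefore universal exactly when $R\le\pi$.

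**A Periodic Landscape.** Let $w(x)=2+\sin x_1+\sin x_2$ in the plane. Its regular contours are disjoint closed curves, none inside another. The kernel is universal on every $X$, however many hills and basins $X$ contains.

**Open and Closed Level Surfaces.** For a non-constant linear target, the contours of $w_f$ lie in pairs of parallel hyperplanes, so $k_{w_f}$ is universal. For $f(x)=|x|^2$ and $h=1$ on the ball of radius $2$, the low contours are the pairs of spheres $|x|^2=1\pm r$. Universality then fails for every choice of $l_0$, $l_1$ and $\epsilon$.

## 4 Conclusion

For tame warps, universality is decided by the nesting of contours. The ideal warp of a closed regular level surface has a moat, and typically prevents uniform approximation of the target. A single additional kernel factor restores universality.

These results are qualitative. We give no numerical lower bound for $e(f)$, which may be very small. We also do not claim that the adaptive sampling rule of [15] drives $w_n$ to $w_f$, or that it has large regret. That algorithm makes its final classification with the original GP, a choice which Corollary 1 supports.

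## A Supplementary Material: Proofs

### A.1 Preliminaries

Fix $t_-<0$ with all $\ell_i(t_-)>0$, and consider only heights $t\ge t_-$. Constants $C$ may change from line to line.

The *descending process* from $(x,t)$ is the continuous process $(Y_s)_{s\le t}$ with $Y_t=x$ and independent increments $Y_{s'}-Y_s\sim N(0,S(s)-S(s'))$ for $s'<s$. It is run towards decreasing $s$. In that direction, $u(Y_s,s)$ is a bounded martingale for every $u\in\mathcal U$.

**Lemma 1.** *Let $t_0<t_1\le t_2$. Let $\Omega_t$, $t\in[t_0,t_2]$, be a smooth family of bounded connected smooth domains, with lateral boundary $\Sigma$. Let $\omega\subset B$ be balls with $\overline B\subset\Omega_t$ for all $t$. There is a constant $C$ such that, for $u\in\mathcal U$, $t\in[t_1,t_2]$ and $A=\sup_{\omega\times[t_0,t_1]}|u|$,*

$$\sup_{\Omega_t}|u(\cdot,t)|\le C\Big(A+\sup_\Sigma|u|\Big),\qquad \sup_B|u(\cdot,t)|\le C\Big(A+\int_\Sigma|u|\Big).$$

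*Proof.* Write $u=u_1+u_2$, where $u_1$ is the bounded solution of (6) with zero initial data and the same lateral values as $u$. The maximum principle gives $|u_1|\le\sup_\Sigma|u|$. The Poisson kernel is bounded for points at a fixed positive distance from $\Sigma$, so also $|u_1|\le C\int_\Sigma|u|$ on $B\times[t_0,t_2]$. Either estimate bounds $u_2$ on $\omega\times[t_0,t_1]$.

The function $u_2$ has zero lateral values. Straighten the domains by a smooth family of diffeomorphisms fixing $B$, and apply (4). This bounds $u_2$ in $L^2$ at height $(t_0+t_1)/2$. The Dirichlet heat kernel is dominated by the Gaussian kernel, which gives a uniform bound at all heights in $[t_1,t_2]$. ∎

### A.2 Theorem 1: Nested Contours Prevent Approximation

Clearly condition 1 implies condition 2, and (7) contradicts condition 2. Here we prove (7) when condition 3 fails.

**Lemma 2.** *Let $w$ be tame and $t_0<t_1$. Let $N$ be open, with closure in the interior of $X$, such that $w<t_1$ on $N$ and $w=t_1$ on $\partial N$. Let $\omega\subset N$ be a ball with $w<t_0$ on $\overline\omega$. Then*

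$$\sup_{\omega\times[t_0,t_1]}|u|\le C\int_N|u(y,w(y))|\,dy\qquad(u\in\mathcal U).$$

*Proof.* Start the descending process at $(x,t)\in\omega\times[t_0,t_1]$. Stop it at the first height $\tau$ at which $w(Y_\tau)=\tau$. It remains in $N$ until then, $\tau\ge0$, and $u(x,t)=\mathbb E\,u(Y_\tau,\tau)$. It suffices to bound the density of $Y_\tau$ uniformly in $(x,t)$.

Let $\delta>0$ be the distance from $\overline\omega\times[t_0,t_1]$ to the graph of $w$. Within distance $\delta/2$ of the graph, the transition density from $(x,t)$ is bounded by a constant $C_0$. This bounds the contribution of each of the finitely many events $\{\tau=s\}$, $s\in E$.

At all other heights the boundary is smooth, and the exit law is the boundary flux of the killed transition density $p(y,s)$. By the coarea formula, its density at $y_0$ is at most $C|\nabla p(y_0,s_0)|\,|q|$, where $s_0=w(y_0)$ and $q=\nabla w(y_0)\ne0$. We show that $|\nabla p(y_0,s_0)|\le C/|q|$.

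Put

$$\theta(y,s)=K|y-y_0|^2-q\cdot(y-y_0)+2(s-s_0).$$

Since $w+K|x|^2$ is convex, the path avoids the solid paraboloid $\{\theta\le s-s_0\}$ before $\tau$. Hence $p\le\tilde p$, where $\tilde p$ is the density of the process killed only on this paraboloid, extended by zero above height $t$. Consider

$$P=\{(y,s):s>s_0,\ \ s-s_0<\theta<|q|^2/(8K)\}.$$

The identity $|\nabla\theta|^2=|q|^2+4K(\theta-2(s-s_0))$ gives $|q|^2/2\le|\nabla\theta|^2\le3|q|^2/2$ on $P$. It follows that $|y-y_0|\le2|q|/K$ there. The gradient of $w$ is bounded on $X$, so we may enlarge $K$, independently of $y_0$, until $P$ lies within $\delta/2$ of $(y_0,s_0)$. Then $\tilde p\le C_0$ and $(\partial_s+L_s)\tilde p=0$ on $P$.

For $b=1-\exp(-\lambda\theta/|q|^2)$,

$$(\partial_s+L_s)b=\frac{\lambda(1-b)}{|q|^2}\Big(2+2K\sum_ia_i-\frac{\lambda}{|q|^2}\sum_ia_i(\partial_i\theta)^2\Big).$$

This is non-positive on $P$ for a large $\lambda$ independent of $y_0$. At a boundary point of $P$ with $s>s_0$, either $\tilde p=0\le b$ or $b=1-e^{-\lambda/(8K)}$. The maximum principle, applied downwards, gives $p\le Cb\le C\theta/|q|^2$ on $\overline P$.

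Evaluate this at $(y_0-\rho q/|q|,s_0)$, where $\theta=\rho|q|+K\rho^2$. Dividing by $\rho$ and letting $\rho\downarrow0$ gives the gradient bound. ∎

Now let $t\notin E$, and let $x_0\in\Gamma_t$ be interior to $F_t$. Let $\Omega$ be the component of the interior of $F_t$ containing $x_0$. Then $\partial\Omega\subset\partial F_t\subset\Gamma_t$.

Near a point of $\partial\Omega$, the hypersurface $\{w=t\}$ has two connected sides, each disjoint from $\Gamma_t$. One lies in $\Omega$. The other lies in the exterior, since otherwise the point would be interior to $F_t$. Thus $\Omega$ is smooth. Every component of $\mathbb R^d\setminus\overline\Omega$ meets the exterior, so this complement is connected. By the Jordan–Brouwer theorem, $\partial\Omega$ is connected.

Consequently $w-t$ has a constant sign just inside $\partial\Omega$. Moving the boundary inwards along $\pm\nabla w$ gives a smooth family of connected domains $\Omega_s\Subset\Omega$ with $w=s$ on $\partial\Omega_s$. Here $s$ ranges over an open interval with endpoint $t$.

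Fix a ball $B\Subset\Omega$ about $x_0$. Since $\nabla w(x_0)\neq0$, we can choose $t_0<t_1<t_2$ in that interval, close to $t$, such that:

- $\overline B\subset\Omega_s$ for $s\in[t_0,t_2]$;
- $B$ contains a ball $\omega$ with $w<t_0$ on $\overline\omega$;
- $B$ contains a ball $Z$ on which $t_1<w<t_2$.

Put $M=\int_{X\setminus Z}|u(y,w(y))|\,dy$. Lemma 2, with $N=\{y\in\Omega_{t_1}:w(y)<t_1\}$, bounds $|u|$ on $\omega\times[t_0,t_1]$ by $CM$. The coarea formula gives $\int_\Sigma|u|\le CM$. Lemma 1 then gives $|u|\le CM$ on $B\times[t_1,t_2]$. By (5), this proves (7). ∎

### A.3 Theorem 1: Unnested Contours Give Universality

Assume condition 3. Let a finite signed measure $\nu$ annihilate $H_w$, and put $m=c(w)\nu$. Define

$$V(x,t)=\int_{\{w>t\}}G\big(x-y;S(w(y))-S(t)\big)\,dm(y).$$

Each $V(\cdot,t)$ is integrable. Away from the graph of $w$, the function $V$ is jointly continuous and real-analytic in $x$. We will show that it vanishes.

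**Step 1: $V(\cdot,t)$ vanishes outside $F_t$.** Equation (10) holds with $\phi=1$, and extends to complex $\xi$. With $e_t(\xi,y)=\exp(-i\xi\cdot y-\frac12\xi^T(S(w(y))-S(t))\xi)$, it gives

$$\hat V(\xi,t)=\int_{\{w>t\}}e_t\,dm=-\int_{\{w\le t\}}e_t\,dm.\tag{11}$$

In particular $V(\cdot,t)=0$ for $t<0$.

Take $\xi=z\vartheta$, with $\vartheta$ a real unit vector and $z\in\mathbb C$. Use the first integral when $\operatorname{Re}z^2\ge0$ and the second otherwise. This yields $|\hat V(z\vartheta,t)|\le\|m\|e^{R|z|}$, where $R=\max_X|y|$.

By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $\|m\|(eR/j)^j$ on the real unit sphere. By polarisation, it is at most $(2e)^j$ times this on the complex unit sphere. Hence $\hat V(\cdot,t)$ has exponential type. It is bounded on $\mathbb R^d$, so $V(\cdot,t)$ has compact support by the Paley–Wiener–Schwartz theorem. Analyticity now gives $V(\cdot,t)=0$ throughout the exterior.

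**Step 2: paths that leave the hulls may be discarded.** Start a descending process at $(y,w(y))$ and integrate its law against $dm(y)$. Under this finite signed measure, $V(\cdot,t)$ is the density of $Y_t$ on $\{w(y)>t\}$.

Fix a countable dense set $Q$ of heights outside $E$. Say that a path *survives to $t$* if $w(y)>t$ and $Y_s\in F_s$ for all $s\in Q\cap(t,w(y))$.

Discarding the paths outside $F_s$ at a single height $s$ removes a signed density that is zero by Step 1. By the Markov property, the density at every lower height is unchanged. Repeat this at finitely many heights, from the highest down, and exhaust $Q$ using dominated convergence. It follows that $V(\cdot,t)$ is the density of $Y_t$ on the paths that survive to $t$.

**Step 3: surviving paths stay below the graph.** We use two observations about a process started at $(x_0,s)$ with $x_0\in\Gamma_s$.

*(i) If $s\notin E$, it almost surely lies outside $F_{s'}$ for heights $s'\in Q$ arbitrarily close to $s$.*

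For $s'$ close to $s$, a suitable neighbourhood of $x_0$ is divided by $\{w=s'\}$ into two connected sides. If both lay in $F_{s'}$, the whole neighbourhood would lie in $F_{s'}\subset X$, and $\Gamma_{s'}$ would be nested. So at least one side is exterior. The probability that $Y_{s'}$ lies on a specified side tends to $1/2$. Along a sequence in $Q$ increasing to $s$, the process is therefore exterior infinitely often with positive probability. The zero–one law makes this probability one.

*(ii) For any $s$, almost surely $w(Y_{s'})>s'$ for heights $s'<s$ arbitrarily close to $s$.*

By convexity of $w+K|x|^2$, the set $\{w>s'\}$ contains an open half-ball centred at $x_0$ of radius $\sqrt{(s-s')/K}$, for $s'$ close to $s$. The probability that $Y_{s'}$ lies in this half-ball is bounded below. The zero–one law applies again.

Apply (i) and the strong Markov property at the first contact with the graph in each closed rational interval disjoint from $E$. Almost surely, a path surviving to $t$ has no contact at any height in $(t,w(y)]\setminus E$. In particular $w(y)\in E$, and $w(Y_s)-s$ has constant sign between consecutive exceptional heights.

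Apply (ii) at the start and at each exceptional height where contact occurs. By induction,

$$w(Y_s)>s\qquad\text{for all }s\in(t,w(y)]\setminus E.\tag{12}$$

A surviving path stays in $X$, and regular contours have Lebesgue measure zero. So for $t\notin E$, the function $V(\cdot,t)$ vanishes almost everywhere outside $\{x\in X:w(x)>t\}$.

**Step 4: $V$ also vanishes below the graph.** Suppose $V(x_0,t_0)\ne0$ and $w(x_0)>t_0$. By Step 1, $x_0$ is interior to $X$. Choose a ball $B\subset X$ about $x_0$ with $w>t_0$ on $\overline B$, and let

$$t_*=\sup\{t<t_0:V(\cdot,t)\equiv0\text{ on }B\}.$$

By continuity, $0\le t_*<t_0$ and $V(\cdot,t_*)=0$ on $B$. Choose $t_1\in(t_*,t_0)$ with $(t_*,t_1]\cap E=\emptyset$.

For $t\in(t_*,t_1]$, let $D_t$ be the component of $\mathbb R^d\setminus\Gamma_t$ containing $B$. It is bounded by Step 1. Hence $D_t\subset X$, we have $w>t$ on $D_t$, and $D_t$ grows as $t$ decreases.

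The union $D$ of these sets is open and connected, with $w>t_*$ on $D$. Also $w=t_*$ on $\partial D$, since a boundary point with $w>t_*$ would belong to $D_t$ for $t$ close to $t_*$. By analyticity, $V(\cdot,t_*)=0$ on $D$.

The sets $\Omega_t=\{x\in D:w(x)>t\}\subset F_t$ form a smooth family. By (12), a surviving path that ends in $\Omega_t$ has stayed in this family since height $t_1$. Conversely, no path is discarded while it stays in the family. Step 2 therefore shows that $V$ solves

$$\partial_tV=-L_tV\ \text{ in }\Omega_t,\qquad V=0\ \text{ on }\partial\Omega_t,$$

with integrable data at $t_1$. It is smooth up to the boundary for $t<t_1$, and stays bounded as $t\downarrow t_*$ by the maximum principle. Dominated convergence gives

$$I(t):=\int_{\Omega_t}V^2\,dx\longrightarrow0\qquad(t\downarrow t_*).\tag{13}$$

Put $A=\sum_ia_i(\partial_iV)^2$ and $J(t)=\int_{\Omega_t}A=-\int_{\Omega_t}VL_tV$. Then $I'=2J$. The outward normal velocity of $\partial\Omega_t$ is $-1/|\nabla w|$, so $\partial_tV=\partial_{\mathbf n}V/|\nabla w|$ on the boundary. Differentiation and integration by parts give

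$$J'=\int_{\Omega_t}\sum_ia_i'(\partial_iV)^2+2\int_{\Omega_t}(L_tV)^2+\int_{\partial\Omega_t}\frac{A}{|\nabla w|}\ \ge\ \frac{2J^2}{I}.$$

Here we used $a_i'>0$ and the Cauchy–Schwarz inequality, while $I>0$ by the definition of $t_*$. Thus $\log I$ is convex on the bounded interval $(t_*,t_1)$, and so is bounded below. This contradicts (13).

**Step 5: conclusion.** We have shown that $V(\cdot,t)=0$ for $t\notin E$. By (11), equation (10) holds with $\phi=\mathbf 1_{(t,\infty)}$ for each such $t$. Uniform approximation by step functions extends it to every continuous $\phi$. As in Proposition 1, this forces $m=0$. ∎

### A.4 Proof of Theorem 2

**Lemma 3.** *Fix a connected smooth domain $U$ and an open set $N\supset\partial U$, both with closures in $X$. Fix a ball $\omega\Subset U\cap N$ and heights $0<t_0<t_1<t_2$. There is a constant $C$ with the following property. If a warp satisfies*

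$$w<t_0\text{ on }\partial U\cup\overline\omega,\qquad w>t_2\text{ on }\partial N,\tag{14}$$

*then, for all $u\in\mathcal U$ and all $x\in U$ with $t_1<w(x)<t_2$,*

$$|u(x,w(x))|\le C\sup_{y\in T_w}|u(y,w(y))|,$$

*where $T_w=\{y\in N:w(y)\le t_1\}\cup\{y\in N\setminus U:w(y)\le t_2\}$.*

*Proof.* Denote the supremum by $M$. The parabolic boundary of $\{(y,t):y\in N,\ w(y)<t<t_1\}$ lies in the graph over $T_w$. So $|u|\le M$ whenever $y\in N$ and $w(y)\le t\le t_1$. This includes $(\partial U\cup\omega)\times[t_0,t_1]$.

Lemma 1 on the fixed cylinder $U\times[t_0,t_1]$ gives $|u|\le CM$ on $\overline U\times\{t_1\}$, with $C$ independent of $w$.

Finally consider

$$\{(y,t):t_1<t<t_2,\ \text{and either }y\in U\text{, or }y\in N\text{ and }w(y)<t\}.$$

We have bounded $u$ on its bottom, and its lateral boundary lies in the graph over $T_w$. The maximum principle completes the proof. ∎

Given a moat, take $N=D$ and choose $t_0<t_1<t_2$ strictly between the two sides of (8). Choose $\omega$ close to $\partial U$, and a ball $Z\Subset U$ with $t_1<w<t_2$ on $\overline Z$. These inequalities and (14) persist for $w'$ close to $w$, and then $T_{w'}\cap Z=\emptyset$. Lemma 3 and (5) give the stated bound.

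Condition (8) is open. For density, perturb a warp slightly so that it is constant on a small interior ball. Then add a small non-negative continuous function supported in that ball, which vanishes on a concentric sphere and is positive at the centre and on a larger concentric sphere. The result has a moat. ∎

### A.5 Proof of Theorem 3

Changing the target also changes the warp, so Theorem 2 cannot be applied directly to a difference of targets. The next lemma overcomes this.

**Lemma 4.** *Every $f_0\in\mathcal F$ has a $C^2$-neighbourhood $\mathcal N$, together with an open ball $Z\subset X$ with centre $x_0$ and a constant $C$, such that*

$$|f(x_0)-f'(x_0)|\le C\sup_{X\setminus Z}|f-f'|\tag{15}$$

*whenever $f,f'\in\mathcal N$ and $e(f)=e(f')=0$.*

*Proof.* The closed level surface of $f_0$ bounds a connected smooth domain $U$. Let $r(t)=\epsilon(\sqrt{e^t-1}-1)$. This function is smooth for $t>0$, vanishes at $\log2$, and satisfies $r(w_f)=|f-h|$. Define

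$$b_f(x,t)=r(t)^2-(f(x)-h)^2.$$

Then

$$(\partial_t-L_t)b_f=2r\frac{dr}{dt}+2\sum_ia_i(\partial_if)^2+2(f-h)L_tf.$$

For $f=f_0$, this is strictly positive on $\partial U\times\{\log2\}$. Hence there are a tubular neighbourhood $N$ of $\partial U$, a compact interval $I\subset(0,\infty)$ with $\log 2$ in its interior, a neighbourhood $\mathcal N$ and a constant $\Lambda$ such that

$$\big|(\partial_t-L_t)(f/c)\big|\le\Lambda(\partial_t-L_t)b_f\quad\text{on }N\times I,\text{ for all }f\in\mathcal N.\tag{16}$$

Make $N$ thinner, so that $\overline N\subset X$, $f_0\ne h$ on $\partial N$, and

$$\Lambda\,(\max_Ic)\,|f_0-h|<\tfrac14\quad\text{on }\overline N.\tag{17}$$

Choose heights in $I$ with $\log2<t_0<t_1<t_2<\min_{\partial N}w_{f_0}$. Choose balls $\omega,Z\Subset U\cap N$ such that $w_{f_0}<t_0$ on $\overline\omega$ and $t_1<w_{f_0}<t_2$ on $\overline Z$. Shrink $\mathcal N$ so that these inequalities, (14) and (17) hold for every $f\in\mathcal N$ and its ideal warp.

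Let $f\in\mathcal N$ satisfy $e(f)=0$. For small $\eta>0$, choose a warp $w$ and $u\in\mathcal U$ with

$$\|w-w_f\|_\infty\le\eta,\qquad \|c(w)u(\cdot,w)-f\|_\infty\le\eta.$$

On the graph of $w$, both $u-f/c$ and $b_f$ are $O(\eta)$. By (16), the functions $\pm(u-f/c)-\Lambda b_f$ are subsolutions. The maximum principle gives

$$|u-f/c|\le\Lambda b_f+O(\eta)\qquad\text{for }x\in N,\ w(x)\le t\le t_2.\tag{18}$$

Construct $w'$ and $u'$ for $f'$ in the same way, and put $\bar w=\max(w,w')$. Let $x\in N$ and $t=\bar w(x)\le t_2$. Then $r(t)=\max(|f-h|,|f'-h|)+O(\eta)$, and so

$$b_f+b_{f'}=\big|(f-h)^2-(f'-h)^2\big|+O(\eta)\le\big(|f-h|+|f'-h|\big)|f-f'|+O(\eta).$$

Adding the two estimates (18) and using (17) gives, at these points,

$$\big|c(t)(u-u')(x,t)-(f-f')(x)\big|\le\tfrac12|f-f'|(x)+O(\eta).\tag{19}$$

For small $\eta$, the warp $\bar w$ satisfies (14), and $t_1<\bar w<t_2$ on $Z$. In particular $T_{\bar w}\cap Z=\emptyset$. Apply Lemma 3 to $u-u'$ and $\bar w$. Use (19) as a lower bound at $x_0$ and as an upper bound on $T_{\bar w}$. This gives (15) up to an error $O(\eta)$, with $C$ independent of $\eta$, $f$ and $f'$. Let $\eta\to0$. ∎

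For part (a), universality of the covariance supplies a function $\zeta$ in its RKHS with $|\zeta(x_0)|>C\sup_{X\setminus Z}|\zeta|$. By (15), each line parallel to $\zeta$ contains at most one point of $\{f\in\mathcal N:e(f)=0\}$. This set is Borel, because $e$ is Lipschitz in the uniform norm.

Write the GP as $f^\perp+\xi\zeta$, where $\xi$ is a non-degenerate normal variable independent of $f^\perp$. Conditioning on $f^\perp$ shows that the set has probability zero. Since $C^2(X)$ is separable, countably many neighbourhoods $\mathcal N$ cover $\mathcal F$. This proves (a).

For part (b), the space $H^o$ embeds continuously in $C^2(X)$, which gives openness. Given $f_0\in\mathcal F\cap H^o$, choose $\zeta\in H^o$ as above. For small $s$ we have $f_0+s\zeta\in\mathcal N\cap\mathcal F$, and at most one of these functions has $e=0$. This gives density. ∎

### A.6 Proof of Corollary 1

Let $\varsigma^2$ be the noise variance. Suppose a unit-variance kernel satisfies $1-k(x,x_j)\le\Delta$ at $m$ design points. Predicting by the average of those observations shows that the posterior variance at $x$ is at most

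$$2\Delta+\varsigma^2/m.\tag{20}$$

For the original kernel this gives $\|\sigma_n\|_\infty=O(n^{-\alpha})$ for some $\alpha>0$.

For each $x$, the error $\mu_n(x)-f(x)$ is normal, with absolute mean at most $\|f\|_{H^o}\sigma_n(x)$ and variance at most $\sigma_n(x)^2$. The variational characterisation of $\mu_n$ gives $\|\mu_n\|_{H^o}^2\le\varsigma^{-2}\sum_{j\le n}y_j^2=O(n)$ almost surely, where $y_j$ are the observations. Thus $\mu_n$ is $O(\sqrt n)$-Lipschitz. A union bound on a $1/n$-net and the Borel–Cantelli lemma give, almost surely,

$$\|\mu_n-f\|_\infty=O\big(n^{-\alpha}\sqrt{\log n}+n^{-1/2}\big).$$

By (2), $\|w_n-w_f\|_\infty$ therefore decays polynomially. The ideal warp is Lipschitz, and (1) gives

$$1-k_w(x,y)\le C\big(|x-y|^2+|w(x)-w(y)|^2\big).$$

Applying (20) to $k_{w_n}$ shows that $\|\sigma_n^w\|_\infty$ also decays polynomially, which proves the second assertion. The third follows from (9). ∎
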